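# The price of smoothness in nonparametric regression under adversarial attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the adversarial sup-norm loss, the local midrange of the regression function is an ideal predictor, but it can have kinks even when the function is analytic. Ideal predictors need not be unique, and we ask whether one can be chosen as smooth as the truth. The answer is yes up to order two and no beyond. For every attack, some ideal predictor has first and second moduli of smoothness no larger than those of the regression function, and we characterize the finite differences that can be preserved in this way. For Hölder smoothness $\beta>2$, the minimax regret of smooth estimators is the standard rate plus a deterministic price. When $\beta>3$, this price depends on the shape of the attack. At radius $r$ it has exact order $r^\beta$ for $\ell_2$-attacks, $r^3$ for $\ell_1$- and $\ell_\infty$-attacks in dimension at least two, and $r^{\beta/(\beta-2)}$ for one-sided $\ell_1$-attacks in dimension at least four.

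## 1 Introduction

A trained model can be misled by small, deliberately chosen changes to its input (Szegedy et al., 2014). Smoothness is a common remedy, and many estimators are smooth by construction. It is therefore useful to know whether smoothness is compatible with optimal robustness.

Peng and Yang (2024) provide a framework in which this can be asked precisely. For the adversarial sup-norm loss, they computed the smallest loss attainable when the regression function $f$ is known. It is attained by the midrange $f^*$ of $f$ over the possible origins of the observed input. Applying the same operation to a pilot estimator gives a risk that exceeds the ideal loss by at most the pilot's standard risk.

This operation destroys smoothness. For $f(x)=\cos 2\pi x$ and perturbations in $[-r,r]$, $0<r<1/4$, we have $f^*(x)=\{1+\cos 2\pi(|x|+r)\}/2$ near zero, which is not differentiable. However, a sup-norm loss usually has many minimizers. Are the kinks an artifact of the midrange, or does optimal robustness force a loss of smoothness?

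This paper shows that smoothness can be retained exactly up to order two. One ideal predictor inherits all bounds on the first and second differences of $f$. In contrast, some infinitely differentiable functions have no ideal predictor of any Hölder order above two. We determine the order of the loss incurred by insisting on higher smoothness, and deduce the minimax regret of smooth estimators. The shape of an $\ell_p$-attack does not affect the known minimax rates on isotropic Hölder classes, but it changes the exponent of this regret.

### 1.1 Related work

*Adversarial minimax theory.* Peng and Yang (2025) extended their rates to $L_q$-risks and constructed adaptive estimators. Peng and Yang (2026) studied interpolating estimators, and Hou (2026) treated Sobolev classes. These works concern the order of the whole adversarial risk. We study its excess over the ideal loss, for predictors confined to a given class.

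*Regularity and proper learning.* In classification, Awasthi et al. (2021) studied the existence of adversarial Bayes classifiers, and Bungert et al. (2023) obtained optimal classifiers with some boundary regularity under Euclidean attacks. Montasser et al. (2019) constructed VC classes that can be learned robustly only by improper rules. For Hölder regression, we locate the exact smoothness at which improper rules become necessary for optimal regret.

*Insertion of smooth functions.* Ilmanen's lemma inserts a $C^{1,1}$ function between a semiconvex function and a larger semiconcave one (Ilmanen, 1993; Bernard, 2010). Kryštof (2018) treats general moduli. Our Lemma 1 is a variant of these results, proved by a translation argument familiar from obstacle problems (see, e.g., Silvestre, 2007). Fefferman et al. (2016) give finiteness principles for smooth selection of higher order. Our lower bounds draw on the classical failure of order interpolation for quadratic forms (cf. Kadison, 1951). The work here is to decide at which scale the translates of a single function can realize that failure.

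### 1.2 Outline

Section 2 defines the price of smoothness and the regret. Section 3 contains the general results, and Section 4 applies them to specific attacks and to series estimators. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Problem setup

We observe $n$ independent pairs with $Y_i=f(X_i)+\xi_i$. The density of $X_i$ on $[0,1]^d$ is bounded above and away from zero, and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. To exclude boundary effects, the input domain is $\mathbb R^d$ and $f$ is $\mathbb Z^d$-periodic.

An attack is a compact set $\Delta\subset\mathbb R^d$ containing $0$, possibly depending on $n$. Its radius is $\max_{\delta\in\Delta}\|\delta\|$, where $\|\cdot\|$ is the Euclidean norm. The loss of a predictor $g$ is
$$L_\Delta(f,g)=\sup_{x\in\mathbb R^d}\sup_{\delta\in\Delta}|f(x-\delta)-g(x)|.$$
Put $U(x)=\sup_{\delta\in\Delta}f(x-\delta)$ and $V(x)=\inf_{\delta\in\Delta}f(x-\delta)$. Then
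$$L_\Delta(f,g)\le t\iff U-t\le g\le V+t.\tag{2.1}$$
Thus the ideal loss is $L^*_\Delta(f)=\inf_gL_\Delta(f,g)=\frac12\|U-V\|_\infty$, and it is attained by $f^*=(U+V)/2$ (Peng and Yang, 2024, Theorem 1). We call every minimizer an *ideal predictor*.

For $\beta=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$, let
$$[u]_\beta=\sup_{x\ne z}\frac{\|D^ku(x)-D^ku(z)\|}{\|x-z\|^\alpha},$$
with the operator norm on derivatives. Let $\mathcal H(\beta,M)$ be the set of periodic functions with $[u]_\beta\le M$. By periodicity, the oscillation of such a function and its derivatives of orders $1,\dots,k$ are bounded by $CM$. The regression function belongs to
$$\mathcal F_\beta=\{f\in\mathcal H(\beta,1):|f(0)|\le1\}.$$

For a nonempty class $\mathcal G$ of continuous periodic functions, define its *price* and its *minimax regret* by
$$\Pi_\Delta(\mathcal G)=\sup_{f\in\mathcal F_\beta}\Big\{\inf_{g\in\mathcal G}L_\Delta(f,g)-L^*_\Delta(f)\Big\},$$
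$$\mathcal E_{n,\Delta}(\mathcal G)=\inf_{\hat f\in\mathcal G}\sup_{f\in\mathcal F_\beta}\big\{\mathbb E L_\Delta(f,\hat f)-L^*_\Delta(f)\big\}.$$
The last infimum is over $\mathcal G$-valued estimators. We write $\Pi_\Delta(\beta,M)$ for $\Pi_\Delta(\mathcal H(\beta,M))$. Our questions are as follows.

**Q1.** Which smoothness properties of $f$ can an ideal predictor retain?

**Q2.** When they cannot be retained, what is the cost of imposing them?

The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $\beta,d,\sigma$ and the density bounds. Any other dependence is stated.

## 3 Main results

### 3.1 Smooth ideal predictors

For a finitely supported probability measure $\mu$ on $\mathbb R^d$, write $P_\mu u(x)=\sum_h\mu(\{h\})u(x+h)$. By (2.1), finding an ideal predictor means inserting a function between two families of translates.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be nonempty, uniformly bounded families of functions on $\mathbb R^d$, with $a\le b$ for all $a\in\mathcal A$ and $b\in\mathcal B$. There is a function $w$ with $a\le w\le b$ for all such $a,b$, and*
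$$\|P_\mu w-w\|_\infty\le c_\mu:=\sup_{u\in\mathcal A\cup\mathcal B}\|P_\mu u-u\|_\infty\quad\text{for every }\mu.$$

**Theorem 1.** *For every bounded $f$ on $\mathbb R^d$ and every attack $\Delta$, there is an ideal predictor $g$ such that*
$$\|P_\mu g-g\|_\infty\le\|P_\mu f-f\|_\infty\quad\text{for every }\mu.\tag{3.1}$$
*Consequently, for every $\Delta$, $\Pi_\Delta(\beta,1)=0$ if $\beta\le1$ or $\beta=2$, and $\Pi_\Delta(\beta,C)=0$ if $1<\beta<2$.*

In words, no local average with nonnegative weights has a larger maximal bias on $g$ than on $f$. Measures on one or two points control first and second differences in each direction separately, so (3.1) also preserves anisotropic smoothness.

Nonnegativity of the weights is essential. Consider a finite difference
$$Tu(x)=\sum_{i=1}^mw_iu(x+h_i),$$
with distinct $h_i$ and nonzero weights summing to zero. Call $T$ *preservable* if every bounded $f$ on $\mathbb R^d$ has, under every attack, an ideal predictor $g$ with $\|Tg\|_\infty\le\|Tf\|_\infty$.

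**Theorem 2.** *A finite difference is preservable if and only if it has exactly one positive weight or exactly one negative weight.*

Theorems 1 and 2 answer Q1. The weights $(1,-1)$ and $(1,-2,1)$ are preservable, as is the discrete Laplacian. Differences of order three or more are not.

### 3.2 The price of higher smoothness

Theorem 2 leaves open whether a larger Hölder constant would repair the failure. The next two results show that no finite constant does, and quantify the loss.

**Theorem 3 (Upper bound).** *Let $\beta>2$, and let $\Delta$ have radius $r$.*

*(i) For $M\ge2$,*
$$\Pi_\Delta(\beta,M)\lesssim M^{-2/(\beta-2)}\times\begin{cases}r^\beta,&2<\beta\le3,\\ r^{\beta/(\beta-2)},&\beta>3.\end{cases}$$

*(ii) If $\beta>3$ and $\Delta=-\Delta$, then $\Pi_\Delta(\beta,1)\lesssim r^3$.*

**Theorem 4 (Lower bound).** *Let $\Delta$ be connected, with radius $0<r\le1/8$.*

*(i) For $\beta>2$ and $M\ge1$, $\ \Pi_\Delta(\beta,M)\gtrsim r^\beta M^{-2/(\beta-2)}$.*

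*(ii) There is a periodic $f\in C^\infty$ such that every ideal predictor $g$ has $[g]_\gamma=\infty$ for all $\gamma>2$.*

Here $[g]_\gamma=\infty$ includes the case in which the required derivatives do not exist. All $\ell_p$-balls, with or without a sparsity constraint, are connected. For $2<\beta\le3$, the two theorems give
$$\Pi_\Delta(\beta,M)\asymp r^\beta M^{-2/(\beta-2)}$$
uniformly over $M\ge2$ and all attacks in Theorem 4. For $\beta>3$ the bounds separate, and Section 4 shows that each of the three is attained.

### 3.3 Minimax rates of convergence

Let $\varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}$ be the standard sup-norm rate.

**Theorem 5.** *For every $\beta>0$, uniformly over $\Delta$ and $\mathcal G$,*
$$\mathcal E_{n,\Delta}(\mathcal G)\asymp\varepsilon_n+\Pi_\Delta(\mathcal G).$$

Together with the bounds on the price, this answers Q2. Unrestricted estimators have minimax regret of order $\varepsilon_n$ under every attack. If $\beta\le2$, so do estimators in a fixed Hölder ball of order $\beta$. If $\beta>2$ and a fixed attack satisfies the conditions of Theorem 4, the regret of estimators in any fixed such ball stays bounded away from zero.

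## 4 Applications

### 4.1 Euclidean attacks

**Example 1.** *Let $K$ be a convex body with $0$ in its interior, whose support function is $C^\infty$ away from the origin. Let $\beta>2$. There are $M_0,r_0>0$ such that, for $M\ge M_0$ and $r\le r_0$,*
$$\Pi_{rK}(\beta,M)\asymp r^\beta M^{-2/(\beta-2)}.$$
*All constants may depend on $K$.*

This covers intervals, Euclidean balls, ellipsoids, and $\ell_p$-balls with $p=4/3,6/5,\dots$. The proof shows that only nearly constant functions pay the price. If $\|\nabla f\|_\infty\ge Cr^{\beta-1}$, then $f$ has an exactly ideal predictor in $\mathcal H(\beta,M_0)$.

### 4.2 Polyhedral attacks

**Example 2.** *Let $d\ge2$ and $\beta>3$, and let $\Delta=\{\delta:\|\delta\|_p\le r\}$ with $p\in\{1,\infty\}$. For $1\le M\le cr^{3-\beta}$,*
$$\Pi_\Delta(\beta,M)\asymp r^3.$$

For $p=1$, the lower bound already holds for a fixed multiple of $\sin2\pi x_1+\sin2\pi x_2$.

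An attacker who can only increase features, subject to a total budget, imposes the largest possible order of price.

**Example 3.** *Let $d\ge4$ and $\beta>3$, and let $\Delta=\{\delta:\delta_j\ge0,\ \sum_j\delta_j\le r\}$. For $2\le M\le cr^{3-\beta}$,*
$$\Pi_\Delta(\beta,M)\asymp r^{\beta/(\beta-2)}M^{-2/(\beta-2)}.$$

For $\beta>3$, a fixed large $M$ and $r=r_n\to0$, Theorem 5 now gives the following rates.

| Attack | Minimax regret in $\mathcal H(\beta,M)$ | Regret is of order $\varepsilon_n$ if and only if |
|---|---|---|
| $\ell_2$ | $\varepsilon_n+r^\beta$ | $r\lesssim\varepsilon_n^{1/\beta}$ |
| $\ell_1$ or $\ell_\infty$, $d\ge2$ | $\varepsilon_n+r^3$ | $r\lesssim\varepsilon_n^{1/3}$ |
| one-sided $\ell_1$, $d\ge4$ | $\varepsilon_n+r^{\beta/(\beta-2)}$ | $r\lesssim\varepsilon_n^{(\beta-2)/\beta}$ |

The one-sided attack is contained in the $\ell_1$-ball, which is contained in the $\ell_2$-ball. Along this chain, the weaker attacks make smoothness more expensive relative to their own ideal losses.

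### 4.3 Series estimators

Let $\mathcal T_N$ be the trigonometric polynomials of degree at most $N$ in each variable. Without an attack, they approximate $\mathcal F_\beta$ at rate $N^{-\beta}$.

**Example 4.** *Let $\beta>2$, and fix $\Delta$ as in Theorem 4. Then $\Pi_\Delta(\mathcal T_N)\asymp N^{-2}$, with constants depending on $\Delta$.*

A $\mathcal T_N$-valued estimator can therefore attain regret of order $\varepsilon_n$ if and only if
$$\dim\mathcal T_N\gtrsim(n/\log n)^{\beta d/(4\beta+2d)}.$$
Without an attack, dimension $(n/\log n)^{d/(2\beta+d)}$ suffices. If $(\beta-2)(d-4)>8$, the robust model needs polynomially more coefficients than observations. This recalls the law of robustness of Bubeck and Sellke (2021), although no fitting of noise is involved here.

## 5 Discussion

Optimal robustness in the sup-norm is compatible with two derivatives and, in general, with no more. Beyond two derivatives smoothness has a price, and beyond three its order depends on the geometry of the attack. These conclusions concern the regret, and are consistent with the known rates for the whole risk.

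Some cases remain open. For $\beta>3$, fixed $M$, and the $\ell_p$-balls not covered by Examples 1 and 2, we only know that the price lies between $r^\beta$ and $r^3$ in order. We have not determined the price of the one-sided attack for $\beta>3$ in dimensions two and three. Finally, Theorem 1 uses translation invariance, so attacks truncated at the boundary of a domain need a separate analysis.

## Appendix

A *cutoff* means a $C^\infty$ function with values in $[0,1]$.

### A.1 Proof of Lemma 1

Put $A=\sup_{a\in\mathcal A}a$. Let $\mathcal S$ be the set of bounded functions $u\ge A$ with $P_\nu u\le u+c_\nu$ for every $\nu$. It contains $\mathcal B$. Hence $w=\inf_{u\in\mathcal S}u$ lies between the two families. For $u\in\mathcal S$ we have $P_\nu w\le P_\nu u\le u+c_\nu$, so
$$P_\nu w\le w+c_\nu\quad\text{for every }\nu.$$

Fix $\mu$ and put $v=P_\mu w+c_\mu$. For $a\in\mathcal A$, we have $v\ge P_\mu a+c_\mu\ge a$. Since $P_\mu$ is monotone and commutes with $P_\nu$, also $P_\nu v\le v+c_\nu$. Thus $v\in\mathcal S$, which gives $w\le P_\mu w+c_\mu$. ∎

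### A.2 Proof of Theorem 1

Apply Lemma 1 to $\mathcal A=\{f(\cdot-\delta)-L_\Delta^*(f)\}_{\delta\in\Delta}$ and $\mathcal B=\{f(\cdot-\delta)+L_\Delta^*(f)\}_{\delta\in\Delta}$. By (2.1), the resulting function $g$ is ideal and satisfies (3.1).

Now let $f\in\mathcal F_\beta$. Point masses give $\|g(\cdot+h)-g\|_\infty\le\|f(\cdot+h)-f\|_\infty$. Hence $g$ is continuous and periodic, and its oscillation is at most that of $f$. This also settles $\beta\le1$.

For $1<\beta\le2$, the uniform measure on $\{h,-h\}$ gives
$$|g(x+h)-2g(x)+g(x-h)|\le\|h\|^\beta.$$
If $\beta<2$, the second-difference characterization of Hölder spaces (Stein, 1970, Chapter V, §4) turns this bound and the bound on the oscillation into $[g]_\beta\le C$. If $\beta=2$, mollifications of $g$ satisfy the same inequality, so their Hessians have norm at most one. Passing to the limit gives $[g]_2\le1$. ∎

### A.3 Proof of Theorem 2

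If $w_1$ is the only weight of its sign, then $Tu=-w_1(P_\mu u-u)(\cdot+h_1)$ for some $\mu$, and Theorem 1 applies.

Otherwise, label the weights so that $w_1,w_2>0>w_3,w_4$. Let $H=\{h_1,\dots,h_m\}$. Choose a cutoff $\psi$ with $\psi(0)=1$ whose translates by distinct points of $H-H$ have disjoint compact supports. For $v=\sum_jw_j\psi(\cdot-h_j)$,
$$Tv=\sum_{z\in H-H}b(z)\psi(\cdot-z),\qquad b(z)=\sum_{h_j-h_i=z}w_iw_j.$$
For $z\ne0$ we have $H+z\ne H$, so Cauchy–Schwarz gives $|b(z)|<b(0)=\sum_iw_i^2$.

Put $v_j=v-\eta\operatorname{sgn}(w_j)\psi(\cdot-h_j)$ for $j\le4$. In $Tv_j$, the coefficient at $z=0$ is $b(0)-\eta|w_j|$, and the others change by $O(\eta)$. Thus, for small $\eta>0$,
$$\max_j\|Tv_j\|_\infty<b(0),\qquad \max(v_1,v_2)=v=\min(v_3,v_4).$$
Let $\lambda=\eta+\max_j\|v_j\|_\infty$ and $u_j=v_j+\operatorname{sgn}(w_j)\lambda\chi$, where $\chi$ is a compactly supported cutoff equal to one on $H$. Since the weights sum to zero, we can take $\chi$ so slowly varying that $\max_j\|Tu_j\|_\infty<b(0)$.

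Set $(\delta_1,\dots,\delta_4)=(0,Ne_1,3Ne_1,7Ne_1)$, and let
$$\Delta=\{\delta_1,\dots,\delta_4\},\qquad f=\sum_{j\le4}u_j(\cdot+\delta_j).$$
For large $N$ the summands are far apart. Then $\|Tf\|_\infty<b(0)$, $\|f\|_\infty\le2\lambda$, and $f(x-\delta_j)=u_j(x)$ on $H$.

The nonzero differences of $0,1,3,7$ are distinct. Hence, if $i\ne j$ and both $f(x-\delta_i)$ and $f(x-\delta_j)$ are nonzero, they equal $u_i(x)$ and $u_j(x)$. Since $|u_i-u_j|\le2\lambda$, it follows that $L_\Delta^*(f)\le\lambda$.

An ideal $g$ therefore satisfies $|g-u_j|\le\lambda$ on $H$ for each $j$. This forces $\max(v_1,v_2)\le g\le\min(v_3,v_4)$ there. So $g(h_i)=w_i$ for all $i$, and $Tg(0)=b(0)>\|Tf\|_\infty$. ∎

### A.4 Proof of Theorem 3

(i) For $f\in\mathcal F_\beta$, let $\kappa=\sup_{\delta\in\Delta}\|D^2f(\cdot-\delta)-D^2f\|_\infty$. Apply Lemma 1 to the families $f(\cdot-\delta)-f\mp L^*_\Delta(f)$. As in A.2, this gives a periodic $w$ with $[w]_2\le\kappa$ such that $f+w$ is ideal. If $\kappa=0$, then $w$ is constant and we are done.

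Otherwise, let $w_t$ be the convolution of $w$ with an even mollifier at scale $t$. Then $\|w_t-w\|_\infty\le C\kappa t^2$, and $\|D^jw_t\|_\infty\le C_j\kappa t^{2-j}$ for $j\ge2$. The cases $j=k,k+1$ give $[w_t]_\beta\le C\kappa t^{2-\beta}$. Choose $t$ to make this bound equal to $M/2$. Then $f+w_t\in\mathcal H(\beta,M)$, and
$$\inf_{g\in\mathcal H(\beta,M)}L_\Delta(f,g)-L_\Delta^*(f)\le C\kappa^{\beta/(\beta-2)}M^{-2/(\beta-2)}.\tag{A.1}$$
Finally, $\kappa\le r^{\beta-2}$ if $\beta\le3$, and $\kappa\le Cr$ if $\beta>3$.

(ii) The expression
$$f(x+\delta)-f(x)-\tfrac12\{f(x+3\delta/2)-f(x-\delta/2)\}$$
vanishes for quadratic $f$, so it is $O(r^3)$ on $\mathcal F_\beta$. The last two arguments are $(x+\delta/2)\pm\delta$. As $\pm\delta\in\Delta$, the half-difference is at most $L_\Delta^*(f)$ in absolute value. Hence $L_\Delta(f,f)\le L_\Delta^*(f)+Cr^3$. ∎

### A.5 Proof of Theorem 4

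We will force the predictor to rise quickly while staying in a narrow band. The following lemma shows that a smooth function cannot do so.

**Lemma 2.** *Let $\beta=k+\alpha>2$, $J=50k^2$ and $s,\eta>0$. Suppose that $|W|\le9\eta$ on $[-Js,Js]$ and $|W(s)-W(-s)|\ge\eta$. Then $[W]_\beta\,s^\beta\ge\eta/(4J^\beta)$.*

*Proof.* Otherwise, the Taylor polynomial $P$ of degree $k$ at zero is within $\eta/4$ of $W$ on $[-Js,Js]$. Then $|P|\le10\eta$ there, and Markov's inequality gives $|P'|\le10k^2\eta/(Js)$. This yields $\eta/2\le|P(s)-P(-s)|\le2\eta/5$, a contradiction. ∎

*Step 1: reduction to one dimension.* Some coordinate projection of $\Delta$, say the first, is an interval $[t_0-\rho,t_0+\rho]$ with $r/(2\sqrt d)\le\rho\le r$.

Let $a,b:\mathbb R\to[-1,1]$ be smooth, with $a\le m\le b$ for some nondecreasing function $m$. Fix a cutoff $\chi$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Define
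$$F(u)=\chi(u-1)\{1+a(u-1)\}-\chi(u+1)\{1-b(u+1)\}.$$
This function takes values in $[0,2]$ for $u\ge0$ and in $[-2,0]$ for $u\le0$. If $v<0<u$ and $u-v\le2$, then
$$0\le F(u)-F(v)\le2+m(u-1)-m(v+1)\le2.$$
So $F$ oscillates by at most two on every interval of length two.

Put $f(x)=c_0\rho^\beta\sum_{l\in\mathbb Z}F((x_1-l)/\rho)$. The supports of the summands are more than $2\rho$ apart, so $L^*_\Delta(f)\le c_0\rho^\beta$. Suppose that $L_\Delta(f,g)\le c_0\rho^\beta(1+e)$, and set $G(z)=g((t_0+\rho z)e_1)/(c_0\rho^\beta)$. Then $|G(z)-F(u)|\le1+e$ whenever $|u-z|\le1$. Taking $u=x+1$ and $u=y-1$ gives
$$a(x)-e\le G(z)\le b(y)+e\qquad\text{for }-\tfrac12\le x\le z\le y\le\tfrac12.\tag{A.2}$$

*Step 2: proof of (i).* Fix a cutoff $\zeta$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. For $0<s\le1/4$, let $m_s(x)$ be $2sx$ truncated to $[-s^2,s^2]$, and put
$$a_s=(1-\zeta)m_s+\zeta\cdot(2sx-x^2),\qquad b_s=(1-\zeta)m_s+\zeta\cdot(2sx+x^2).$$
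Since $2sx-x^2\le\min(2sx,s^2)$ and $2sx+x^2\ge\max(2sx,-s^2)$, we have $a_s\le m_s\le b_s$. Both functions are bounded by one and equal $s^2\operatorname{sgn}x$ for $|x|\ge1/2$. The kinks of $m_s$ lie in the interior of $\{\zeta=1\}$, so every derivative of $a_s$ and $b_s$ is bounded uniformly in $s$.

Take $(a,b)=(a_s,b_s)$ in Step 1. A small $c_0$, independent of $s$ and $\rho$, ensures that $f\in\mathcal F_\beta$. Note that $a_s(s)=s^2$ and $b_s(-s)=-s^2$. If $e\le s^2/2$, then (A.2) gives
$$\sup_{|z|\le1/2}|G(z)|\le\tfrac32s^2,\qquad G(s)-G(-s)\ge s^2.\tag{A.3}$$
For $g\in\mathcal H(\beta,M)$ we have $[G]_\beta\le M/c_0$. Provided $Js\le1/2$, Lemma 2 then gives $Ms^{\beta-2}\ge c$. This fails for $s=c_1M^{-1/(\beta-2)}$ with small $c_1$. For that $s$, we conclude that $\Pi_\Delta(\beta,M)\ge c_0\rho^\beta s^2/2$.

*Step 3: proof of (ii).* Let $s_i=2^{-i^3}$ and
$$a(x)=\sum_{i\ge2}2^{-i^2}a_{s_i}(2^ix-3/2).$$
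Define $b$ and $m$ in the same way. The series for $a$ and $b$ converge with all derivatives, and Step 1 applies. On $[2^{-i},2^{1-i}]$, the terms other than the $i$th sum to one constant $d_i$, common to $a$ and $b$.

An ideal predictor satisfies (A.2) with $e=0$. Hence
$$G_i(z)=2^{i^2}\{G(2^{-i}(z+3/2))-d_i\}$$
satisfies (A.3) with $s=s_i$. For $\gamma>2$ and large $i$, Lemma 2 gives $2^{i^2}[G]_\gamma\ge[G_i]_\gamma\ge c_\gamma2^{(\gamma-2)i^3}$. Therefore $[G]_\gamma=\infty$. ∎

### A.6 Proof of Theorem 5

*Upper bound.* There is an estimator with $\sup_{f\in\mathcal F_\beta}\mathbb E\|\tilde f-f\|_\infty\lesssim\varepsilon_n$. See Stone (1982) and, for the bound in expectation, Peng and Yang (2025, Theorem 1 with $r=0$, $q=\infty$). We extend it periodically.

From a dense sequence in $\mathcal G$, let $\hat f$ be the first element that minimizes $L_\Delta(\tilde f,\cdot)$ to within $1/n$. Since $|L_\Delta(f,g)-L_\Delta(\tilde f,g)|\le\|\tilde f-f\|_\infty$ for every $g$,
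$$L_\Delta(f,\hat f)\le\inf_{g\in\mathcal G}L_\Delta(f,g)+2\|\tilde f-f\|_\infty+1/n.$$

*Lower bound.* The inequality $\mathcal E_{n,\Delta}(\mathcal G)\ge\Pi_\Delta(\mathcal G)$ is immediate. For the other term, divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. Let $f_0=0$. Let $f_j\in\mathcal F_\beta$ be a nonnegative bump of height $\varepsilon=c_0m^{-\beta}$ inside the $j$th cube, extended periodically.

The likelihood ratios $\Lambda_j$ of $f_j$ against $f_0$ satisfy
$$\mathbb E_0\Lambda_j\Lambda_l=\big(\mathbb Ee^{f_j(X)f_l(X)/\sigma^2}\big)^n.$$
This equals one if $j\ne l$. If $j=l$, it is at most $\exp(Cn\varepsilon^2m^{-d})\le m^{d/2}$ for small $c_0$. Thus the uniform mixture of the alternatives has $\chi^2$-divergence at most $m^{-d/2}\to0$ from the null.

Let $E=\{\|\hat f\|_\infty\le\varepsilon/4\}$. The excess loss is always nonnegative. Under $f_0$, it exceeds $\varepsilon/4$ on $E^c$. Under $f_j$, it is at least $\varepsilon/4$ on $E$, because the loss is at least $3\varepsilon/4$ while $L_\Delta^*(f_j)\le\varepsilon/2$. The maximal regret is therefore at least $(1-o(1))\varepsilon/8\gtrsim\varepsilon_n$. ∎

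### A.7 Proof of Example 1

Theorem 4 gives the lower bound. For the upper bound, let $f\in\mathcal F_\beta$ be nonconstant, and put
$$\ell=\|\nabla f\|_\infty^{1/(\beta-1)},\qquad F(x)=\ell^{-\beta}f(\ell x),\qquad \rho=r/\ell.$$
Then $\|\nabla F\|_\infty=1$ and $[F]_\beta\le1$. The Landau–Kolmogorov interpolation inequality gives $\|D^jF\|_\infty\le C_1$ for $1\le j\le k$. Let $\rho_0$ be a small constant, fixed below.

If $\rho\ge\rho_0$, then $\|D^2f\|_\infty\le C_1\ell^{\beta-2}\lesssim r^{\beta-2}$, and (A.1) proves the bound.

Suppose that $\rho<\rho_0$. We construct an ideal predictor of $F$ under the attack $\rho K$, with the periods of $F$ and bounded $\beta$-seminorm. Rescaling preserves this seminorm, so this will finish the proof.

Let $K$ lie between the centered balls of radii $b$ and $R$. Put $\theta=b/(4R)$, and require $C_1R\rho_0\le\theta/8$. Expanding $F$ at a point where $\|\nabla F\|=1$ shows that $L^*_{\rho K}(F)\ge b\rho/2$. If $\|\nabla F(x)\|\le\theta$, then
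$$\sup_{\delta\in\rho K}|F(x-\delta)-F(x)|\le R\rho(\theta+C_1R\rho)\le b\rho/2\le L^*_{\rho K}(F).\tag{A.4}$$
So $F(x)$ is itself an admissible prediction wherever the gradient is small.

We next show that the midrange $F^*$ is smooth on $\Omega=\{\|\nabla F\|>\theta/4\}$. Let $\nu$ be a smooth, compactly supported vector field that equals the gradient of the support function of $-K$ on $\{\theta/8\le\|p\|\le1\}$. On that set, $\nu(p)$ is the unique maximizer of $\langle p,\cdot\rangle$ over $-K$.

For $x\in\Omega$, any maximizer $y$ of $F$ over $x-\rho K$ has $\|\nabla F(y)\|\ge\theta/8$. The first-order condition therefore reads
$$y-\rho Q(y)=x,\qquad Q=\nu\circ\nabla F.$$
The map $Q$ has bounded $C^{k-1,\alpha}$-norm, and $k\ge2$. For small $\rho_0$, the map $\rho Q$ is a $\frac12$-contraction. The equation then has a unique solution $Y(x)$ for every $x\in\mathbb R^d$, and $DY=(I-\rho DQ\circ Y)^{-1}$. Repeated differentiation shows that $\nabla F\circ Y$ has bounded $C^{k-1,\alpha}$-norm.

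Since the maximizer is unique, the envelope theorem gives $\nabla\max_{x-\rho K}F=\nabla F(Y(x))$ on $\Omega$. The same argument applied to $-F$ treats the minimum. Hence $\nabla F^*$ agrees on $\Omega$ with a map of bounded $C^{k-1,\alpha}$-norm. Also $|F^*-F|\le R\rho$.

Let $\chi$ be the convolution of the indicator of $\{\|\nabla F\|\ge3\theta/4\}$ with a mollifier of radius $\theta/(4C_1)$. It has the periods of $F$ and bounded derivatives, and it equals one where $\|\nabla F\|\ge\theta$. Its support is at distance at least $\theta/(4C_1)$ from $\Omega^c$. By the product rule,
$$G=F+\chi\cdot(F^*-F)$$
satisfies $[G]_\beta\le M_0$ for a constant $M_0\ge2$. Where $\chi=1$, we have $G=F^*$. Elsewhere, (A.4) shows that $G(x)$ is a convex combination of two points of the interval in (2.1), with $t=L^*_{\rho K}(F)$. So $G$ is ideal. ∎

### A.8 Proof of Example 2

Theorem 3(ii) gives the upper bound. For the lower bound, put $y=2\pi(x_1,x_2)$ and $\theta=\pi r$ if $p=1$. If $p=\infty$, put $y=2\pi(x_1+x_2,x_1-x_2)$ and $\theta=2\pi r$. In both cases $\Delta$ maps onto $\{|u_1|+|u_2|\le2\theta\}$. The assumption $1\le cr^{3-\beta}$ lets us take $\theta$ small.

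Let $F(y)=\sin y_1+\sin y_2$, and choose $c_0$ so that $f=c_0F\in\mathcal F_\beta$. If $|u_1|+|u_2|\le2\theta$, concavity gives
$$\tfrac12|F(y+u)-F(y-u)|\le\sin|u_1|+\sin|u_2|\le2\sin\theta.$$
Hence $L_\Delta^*(f)\le2c_0\sin\theta$.

Suppose that $g\in\mathcal H(\beta,M)$ has loss at most $c_0(2\sin\theta+e)$, where $e=\theta^3/20$. Restrict $g/c_0$ to a line on which $y=(z,0)$, and subtract $\sin z$. The resulting function $W$ has $[W]_\beta\le CM$. The perturbations $\pm(0,2\theta)$ give
$$|W(z)|\le2\sin\theta-\sin2\theta+e\le\theta^3+e.$$
The perturbations $\pm(\theta,\theta)$ produce the values $\sin z\cos\theta\pm(1+\cos z)\sin\theta$ of $F$. They give
$$|W(z)+(1-\cos\theta)\sin z|\le(1-\cos z)\sin\theta+e.$$
Evaluating at $z=\pm\theta/2$, we obtain
$$W(-\theta/2)-W(\theta/2)\ge\theta^3/4-O(\theta^5)-2e\ge\theta^3/8.$$
Lemma 2, with $\eta=\theta^3/8$ and $s=\theta/2$, now gives $M\gtrsim r^{3-\beta}$. This contradicts the assumption when $c$ is small. Hence $\Pi_\Delta(\beta,M)\ge c_0\theta^3/20$. ∎

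### A.9 Proof of Example 3

Theorem 3(i) gives the upper bound. Reflection shows that $\Delta$ and $-\Delta$ have the same price, so we may compare $g(x)$ with $f(x+\delta)$. We use functions of the first four coordinates. Define a norm on $\mathbb R^4$ by
$$\mathcal N(p)=\max(0,p_1,\dots,p_4)-\min(0,p_1,\dots,p_4).$$
For $\delta,\delta'\in\Delta$ we have $\sum_{j\le4}p_j(\delta_j-\delta'_j)\le r\mathcal N(p)$. So $\mathcal N(\nabla F)\le1$ everywhere implies $L_\Delta^*(F)\le r/2$.

*Construction.* Let $a=1/100$ and $0<s\le1/4$. Put
$$p_1(z)=1-a(z-s)^2,\qquad p_2=1-2as^2,\qquad p_3(z)=a(z^2+2sz-s^2),$$
$$h(x)=p_1(x_4)(x_1+x_4/2)+p_2x_2+p_3(x_4)x_3.$$
On $[-1/2,1/2]^4$ we have $p_1,p_2\in[3/4,1]$, $|p_3|\le1/4$ and $\partial_4h\in[1/4,3/4]$. Moreover,
$$p_1-p_3=1-2az^2,\qquad p_2-p_3=1-a(z+s)^2.$$
Therefore $\mathcal N(\nabla h)\le1$ on this cube.

Take a cutoff $\chi_0$ supported in the open cube and equal to one on $[-1/4,1/4]^4$. Then $\chi=\sin^2(\pi\chi_0/2)$ satisfies $\mathcal N(\nabla\chi)\le2B\sqrt{\chi(1-\chi)}$ for a constant $B$. Put $\tau=\tanh(Bh)$ and $F=\chi\tau/B$, extended periodically. We have
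$$\mathcal N(\nabla F)\le\chi(1-\tau^2)+2|\tau|\sqrt{\chi(1-\chi)}=1-\big(\sqrt{1-\chi}-|\tau|\sqrt\chi\big)^2\le1.$$
Every derivative of $F$ is bounded uniformly in $s$. So $f=c_0F\in\mathcal F_\beta$ for a fixed $c_0$, and $L^*_\Delta(f)\le c_0r/2$.

*Constraints on the predictor.* We may assume $r\le1/8$. On the line $x(z)=(-z/2,0,0,z,0,\dots,0)$, for $|z|\le1/4$,
$$F(x(z))=0,\qquad F(x(z)+re_j)=rp_j(z)+O(r^3),\quad j=1,2,3.$$
Suppose that $g\in\mathcal H(\beta,M)$ has loss at most $c_0(r/2+e)$. Then $W(z)=g(x(z))/c_0-r/2$ has $[W]_\beta\le CM$. With $e'=e+Cr^3$, it satisfies
$$r\{\max(p_1,p_2)-1\}-e'\le W\le r\min(0,p_3)+e'.$$
Note that $p_1(s)=1$ and $p_3(-s)=-2as^2$. Put $\eta=ars^2$. If $e'\le\eta/2$, these inequalities give $|W|\le3\eta$ on $[-1/4,1/4]$ and $W(s)-W(-s)\ge\eta$. Provided $Js\le1/4$, Lemma 2 then gives $Ms^{\beta-2}\gtrsim r$.

This fails for $s=c_1(r/M)^{1/(\beta-2)}$ with small $c_1$. For that $s$, we must have $e>ars^2/2-Cr^3$. The assumption $M\le cr^{3-\beta}$ gives $s/r\ge c_1c^{-1/(\beta-2)}$, which is as large as we wish for small $c$. Hence
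$$\Pi_\Delta(\beta,M)\gtrsim rs^2\asymp r^{\beta/(\beta-2)}M^{-2/(\beta-2)}.\qquad∎$$

### A.10 Proof of Example 4

By Theorem 1, each $f\in\mathcal F_\beta$ has an ideal predictor in $\mathcal H(2,C)$. The product Jackson kernel of degree at most $N$ is an even probability density with second moment $O(N^{-2})$. Convolving the predictor with it gives an element of $\mathcal T_N$ with excess loss $O(N^{-2})$.

For the lower bound, use the function from Step 2 of A.5. If $g\in\mathcal T_N$ has excess loss at most $c_0\rho^\beta s^2/2$, then $G$ satisfies (A.3). Videnskii's inequality (Borwein and Erdélyi, 1995, §5.1) implies that a trigonometric polynomial $P$ of degree at most $N$ satisfies
$$\max_{|t|\le\omega/2}|P'(t)|\le C_\omega N\max_{|t|\le\omega}|P(t)|,\qquad0<\omega<\pi.$$
Thus $|G'|\le C_\rho Ns^2$ on $[-1/4,1/4]$, and (A.3) gives $s^2\le2C_\rho Ns^3$. This fails for $s=c_\rho/N$ with small $c_\rho$. Hence $\Pi_\Delta(\mathcal T_N)\gtrsim N^{-2}$. ∎
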